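# A Short Proof of the Regret Bound for Networked Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Fang and Tao's regret bound for networked bandits with disjoint linear payoffs. In suitable coordinates, one observation changes only one coordinate of a regression, so a scalar Gaussian integral controls the noise. A single additive potential then covers all arms at once. The proof needs no multivariate integration, no union bound and no independence between arms. Its only imported probabilistic result is Ville's inequality. The original notation allows two readings of the confidence radius. For one, we prove the bound with the stated probability $1-\delta$ and a smaller constant. For the other, we prove it with probability $1-K\delta$ and show that $1-\delta$ is false.

### Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

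### General Terms

Theory

### Keywords

Linear bandits; correlated payoffs; regret; supermartingales

## 1. INTRODUCTION

In a bandit problem, a learner repeatedly chooses an arm and sees only the consequences of that choice. In a social network those consequences spread, since a message sent to one user also draws responses from that user's contacts. Fang and Tao [6] modeled this by letting the selected arm invoke its relations, each with its own linear payoff. Their main result (Theorem 3 of [6]) states that, with at most $K$ arms per round and with probability at least $1-\delta$, their algorithm NetBandits has regret

$$\overline{\mathcal R}_T\le 2K\sqrt{2\beta_T(\delta)\,T\log|I+XX^\top/\lambda|}.\tag{1}$$

Here $X$ collects the observed contexts and $\beta_T(\delta)$ is the squared confidence radius.

Two difficulties lie behind (1). The first is to control a regression with adaptively chosen inputs, which [6] does by quoting a self-normalized martingale inequality. The second is to control all the regressions together, although payoffs received in the same round may be correlated. The proof in [6] passes over this step.

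We make three contributions. First, we reduce the regression estimate to a one-dimensional calculation, which also gives the determinant identity needed for the regret. Second, we combine the arms in one line, without changing the radius or the failure probability. Third, we determine which readings of (1) are true. The whole proof consists of Lemma 1 and Theorems 1 and 2.

## 2. RELATED WORK

Lai and Wei [9] and Dani et al. [4] followed the least-squares error through successive rank-one updates. Dani et al. combined optimism with a telescoping determinant to bound regret, and our Section 5 is that standard argument. Li et al. [11] applied disjoint linear models to recommendation.

The closest earlier proof is that of Abbasi-Yadkori et al. [1], who obtained the radius in (1) for a single regression by the method of mixtures [5, 12]. Lattimore and Szepesvári [10, Chapters 19–20] give a streamlined account. Kirschner et al. [8] derived such ellipsoids from a ratio of multivariate Gaussian densities, and Ziemann [17] used a variational inequality. Chen et al. [3] obtained related bounds from online regression. Janz [7] verified a Bennett-type potential one step at a time. For a single arm, our potential is the classical one of [1], and our scalar integral is the one-dimensional case of the mixture idea.

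For networks, Cesa-Bianchi et al. [2] placed the users in separate coordinate blocks and used a joint determinant in the radius, with one payoff per round. Wen et al. [16] and Takemura et al. [13] studied several payoffs per round with a shared parameter; the UCB analysis in [16] assumes independent payoffs. Averaging is a standard way to combine dependent evidence [15], but averaging the supermartingales of $K$ arms loses the same factor $K$ as a union bound.

We instead add the excesses of the arms' potentials over one and normalize afterwards. We know of no earlier use of this step.

## 3. NETWORKED BANDITS

Arms come from a countable pool. At round $t$, the learner sees a set $\mathcal K_t$ of at most $K$ arms. Each $a\in\mathcal K_t$ has a context $x_{a,t}\in\mathbb R^d$ and a set of relations $N_t(a)\subseteq\mathcal K_t$ containing $a$. All of these may depend on the past. The learner selects $a_t$ and receives a payoff $y_{a,t}$ from every arm in $A_t=N_t(a_t)$.

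Let $\mu_{a,t}$ be the mean payoff of arm $a$. As in the proof in [6], regret is measured in mean payoffs:

$$r_t=\max_{b\in\mathcal K_t}\sum_{a\in N_t(b)}\mu_{a,t}-\sum_{a\in A_t}\mu_{a,t},\qquad \overline{\mathcal R}_T=\sum_{t=1}^T r_t.\tag{2}$$

The comparison is with the best arm of each round, so our bounds also hold against the best fixed arm.

## 4. ALGORITHM

Each arm has a fixed unknown vector $w_a^*$ with $\|w_a^*\|\le S$, and

$$y_{a,t}=\mu_{a,t}+R\eta_{a,t},\qquad \mu_{a,t}=x_{a,t}^\top w_a^*,\tag{3}$$

where $R\ge0$. Let $\mathbb E_t$ denote expectation given the whole history up to and including the selection of $a_t$. The noise is conditionally sub-Gaussian in the usual sense [1]:

$$\mathbb E_t\,e^{v\eta_{a,t}}\le e^{v^2/2}\qquad(v\in\mathbb R,\ a\in A_t).\tag{4}$$

Nothing is assumed about the joint law of the noises within a round.

Fix $\lambda>0$ and $0<\delta<1$. Write $|V|$ for the determinant and $\|x\|_V^2=x^\top Vx$. After round $t$, arm $a$ has design matrix and ridge estimate

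$$V_{a,t}=\lambda I+\sum_{i\le t:\,a\in A_i}x_{a,i}x_{a,i}^\top,\qquad \hat w_{a,t}=V_{a,t}^{-1}\sum_{i\le t:\,a\in A_i}y_{a,i}x_{a,i}.\tag{5}$$

Define

$$h_{a,t}=\|x_{a,t}\|_{V_{a,t-1}^{-1}},\qquad D_{a,t}=\frac{|V_{a,t}|}{|\lambda I|},\qquad D_t=\prod_a D_{a,t},\tag{6}$$

$$\rho(D)=R\sqrt{2\log(\sqrt D/\delta)}+\sqrt\lambda\,S.\tag{7}$$

Let $X_a$ have as rows the contexts on which arm $a$ was invoked in rounds $1,\dots,T$. The design matrix $X$ of the disjoint model is block diagonal with blocks $X_a$. The quantities in (1) are therefore

$$|I+XX^\top/\lambda|=D_T,\qquad \beta_T(\delta)=\rho(D_T)^2.$$

**Algorithm 1** NetBandits [6], round $t$

1. For each $a\in\mathcal K_t$, compute
$$U_{a,t}=x_{a,t}^\top\hat w_{a,t-1}+\rho(D_{t-1})\,h_{a,t}.\tag{8}$$
2. Select $a_t\in\arg\max_{b\in\mathcal K_t}\sum_{a\in N_t(b)}U_{a,t}$.
3. Receive the payoffs of $A_t$ and update (5).

In [6], the design matrices in the algorithm and in the theorem carry no arm index. We read both as the matrix of the whole model, which gives the *joint radius* $\rho(D_{t-1})$ in (8). Section 6.1 treats the other reading, the *individual radius* $\rho(D_{a,t-1})$.

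We first describe the effect of one observation.

**LEMMA 1.** *Let $V$ be positive definite and $s,x\in\mathbb R^d$. Put $V'=V+xx^\top$, $h=\|x\|_{V^{-1}}$ and $c=1+h^2$. Then $|V'|=c|V|$. If $\mathbb Ee^{v\eta}\le e^{v^2/2}$ for all real $v$, then*

$$\mathbb E\exp\Big(\tfrac12\|s+\eta x\|^2_{V'^{-1}}\Big)\le\sqrt c\,\exp\Big(\tfrac12\|s\|^2_{V^{-1}}\Big).\tag{9}$$

PROOF. Both claims are unchanged when $(V,s,x)$ is replaced by $(PVP^\top,Ps,Px)$ with $P$ invertible. Taking $P$ to be $V^{-1/2}$ followed by an orthogonal map, we may assume $V=I$ and $x=he_1$. Then $V'=\operatorname{diag}(c,1,\dots,1)$, which gives the determinant.

All coordinates but the first now cancel from (9). Let $m$ be the first coordinate of $s$. By the scalar Gaussian integral and Tonelli's theorem,

$$\mathbb E\,e^{(m+h\eta)^2/(2c)}=\sqrt{\frac c{2\pi}}\int_{\mathbb R}\mathbb E\,e^{v(m+h\eta)-cv^2/2}\,dv\le\sqrt{\frac c{2\pi}}\int_{\mathbb R}e^{vm-v^2/2}\,dv=\sqrt c\,e^{m^2/2}.\qquad\square$$

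In particular, $D_0=1$ and

$$\frac{D_t}{D_{t-1}}=\prod_{a\in A_t}(1+h_{a,t}^2).\tag{10}$$

We next treat all arms together. We use Ville's inequality [14]: *a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists t:M_t\ge1/\delta)\le\delta$.* This is Markov's inequality for the process stopped when it first reaches $1/\delta$.

**THEOREM 1.** *Under any selection rule, with probability at least $1-\delta$, for all $t\ge1$ and $a\in\mathcal K_t$,*

$$|x_{a,t}^\top\hat w_{a,t-1}-\mu_{a,t}|\le\rho(D_{t-1})\,h_{a,t}.\tag{11}$$

PROOF. Put $s_{a,t}=\sum_{i\le t:\,a\in A_i}\eta_{a,i}x_{a,i}$ and

$$z_{a,t}=\exp\Big(\tfrac12\|s_{a,t}\|^2_{V_{a,t}^{-1}}\Big),\qquad Z_t=1+\sum_a(z_{a,t}-1).$$

Every summand is nonnegative, and arms not yet invoked contribute zero. Hence $Z_0=1$ and $z_{a,t}\le Z_t$. Write $c_a=1+h_{a,t}^2\ge1$. Applying Lemma 1 conditionally to each invoked arm gives

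$$\mathbb E_tZ_t\le Z_{t-1}+\sum_{a\in A_t}(\sqrt{c_a}-1)z_{a,t-1}\le Z_{t-1}\Big(1+\sum_{a\in A_t}(\sqrt{c_a}-1)\Big)\le Z_{t-1}\prod_{a\in A_t}\sqrt{c_a}.\tag{12}$$

By (10) the product is $\sqrt{D_t/D_{t-1}}$, and $D_t$ is known once $a_t$ is selected. So $Z_t/\sqrt{D_t}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-\delta$ we have $z_{a,t}\le Z_t\le\sqrt{D_t}/\delta$ for all $a$ and $t$.

On this event, abbreviate $x=x_{a,t}$, $V=V_{a,t-1}$ and $s=s_{a,t-1}$. By (3) and (5), $\hat w_{a,t-1}-w_a^*=V^{-1}(Rs-\lambda w_a^*)$. Cauchy–Schwarz and $V\succeq\lambda I$ give

$$|x^\top V^{-1}(Rs-\lambda w_a^*)|\le h_{a,t}\big(R\|s\|_{V^{-1}}+\sqrt\lambda\,S\big)\le h_{a,t}\,\rho(D_{t-1}).\qquad\square$$

## 5. REGRET ANALYSIS

Let $r_{a,t}=U_{a,t}-\mu_{a,t}$ be the overestimate of arm $a$. Fang and Tao assume bounded payoff estimates, and their inequality (18) uses the normalizations $r_{a,t}\le2$ and $\beta_t(\delta)\ge1$. This is case (a) below. Case (b) also covers the more usual assumption that mean payoffs lie in $[-1,1]$. Section 6.2 shows that such normalizations are necessary.

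**THEOREM 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies the following for every $T$ with $\beta:=\beta_T(\delta)\ge1$.*

*(a) If $r_{a,t}\le2$ for all $t\le T$ and $a\in A_t$, then $\overline{\mathcal R}_T\le2\sqrt{K\beta T\log_2D_T}$.*

*(b) If $r_t\le2K$ for all $t\le T$, then $\overline{\mathcal R}_T\le2K\sqrt{\beta T\log_2D_T}$.*

*Since $\log_2D_T\le2\log D_T$, the bound (1) holds in either case.*

PROOF. Work on the event of Theorem 1 and let $t\le T$. Since $D_t$ is nondecreasing, $0\le r_{a,t}\le2\sqrt\beta\,h_{a,t}$ for every $a\in\mathcal K_t$. In particular $\mu_{a,t}\le U_{a,t}$, so the selection rule gives

$$0\le r_t\le\sum_{a\in A_t}U_{a,t}-\sum_{a\in A_t}\mu_{a,t}=\sum_{a\in A_t}r_{a,t}.\tag{13}$$

Put $q_t=\sum_{a\in A_t}\min(1,h_{a,t}^2)$. By concavity, $\min(1,u)\le\log_2(1+u)$ for $u\ge0$. Thus (10) gives

$$\sum_{t=1}^Tq_t\le\log_2D_T.\tag{14}$$

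Using (13) and $\beta\ge1$, we have in the two cases

$$\text{(a)}\quad r_t^2\le K\sum_{a\in A_t}r_{a,t}^2\le4K\beta q_t,\qquad\quad\text{(b)}\quad r_t^2\le4K^2\beta\min\Big(1,\max_{a\in A_t}h_{a,t}^2\Big)\le4K^2\beta q_t.$$

Both claims follow from (14) and $\overline{\mathcal R}_T^{\,2}\le T\sum_{t\le T}r_t^2$. $\square$

This completes the proof of (1). Table 1 compares it with the shortest earlier route we know, which applies [1], as presented in [10] or [8], to the network. That route also needs either a weaker conclusion or an extra hypothesis when there are several arms.

| Task | Earlier route | This proof |
|---|---|---|
| Noise of one arm | Build supermartingales indexed by $\mathbb R^d$, mix them, and evaluate a multivariate Gaussian integral or posterior | One scalar integral |
| Determinant growth | A separate matrix calculation | Read from the same diagonal matrix |
| All arms together | A union bound, which changes $\delta$, or a joint noise assumption | Line (12), with neither |
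| Summing the regret | Optimism and telescoping | The same |

Table 1: The steps of the two proofs.

## 6. PRACTICAL ISSUES

### 6.1 Individual radius

An implementation may let each arm compute its radius from its own data. The same argument covers this version.

**COROLLARY 1.** *Suppose the pool consists of $K$ arms and (8) uses $\rho(D_{a,t-1})$. Then Theorem 2 holds with probability at least $1-K\delta$. Moreover, $\beta$ may be any number that is at least $1$ and at least $\max_a\rho(D_{a,T})^2$.*

PROOF. Run the proof of Theorem 1 with the sums and products over arms restricted to one arm $a$. This gives (11) for that arm, with radius $\rho(D_{a,t-1})$, except with probability $\delta$. Take a union bound over the arms. The proof of Theorem 2 uses only that $\beta\ge1$ and that $\sqrt\beta$ bounds every radius. $\square$

Since $\log D_T\le K\max_a\log D_{a,T}$, case (a) then gives (1) even when $X$ is read as the single block $X_a$ with the largest determinant. Running this version with $\delta/K$ restores probability $1-\delta$. Section 7.1 shows that an adjustment depending on $K$ is unavoidable.

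### 6.2 Normalization

Take $d=S=T=1$, $R=0$ and two isolated arms. The first has context $x>0$ and parameter $-1$, and the second has context $0$. Their indices are $x$ and $0$, so the algorithm selects the first and has regret $x$. The right side of (1) is $4\sqrt{2\lambda\log(1+x^2/\lambda)}$.

With $\lambda=1$ and $x\to\infty$, we see that (1) fails without boundedness. With $x=1$ and $\lambda\to0$, we see that it fails without a lower bound on $\beta$, even though $r_{a,1}\le2$.

## 7. ILLUSTRATIVE EXAMPLES

### 7.1 The individual radius does not give probability $1-\delta$

**PROPOSITION 1.** *For each $\delta\in(0,1)$ there is $p>0$ with the following property. For every $n\ge2$, there are a horizon $T$ and an instance with $n+1$ arms on which the individual radius violates (1) with probability at least $1-(1-p)^n$. The instance satisfies all the normalizations of Theorem 2, and one fixed arm is optimal in every round.*

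PROOF. Let $d=\lambda=R=S=1$ and $w_a^*=1$ for $a=0,\dots,n$. Choose $\kappa\in(0,1)$ so that $\kappa\rho(v)/\sqrt v\le1$ for all $v\ge1$. There are $n$ phases of $\ell$ rounds each. In phase $j$, the only edge joins $0$ and $j$, arm $j$ has context $\kappa$, and all other arms have context $0$. Thus arm $0$ is always optimal. In each phase, each arm draws its successive noises from a fresh sequence of independent uniform signs.

An arm with context $0$ has index $0$, and observing it changes nothing. Suppose arm $j$ has been observed $k$ times in phase $j$, with average noise $\bar\eta$ (taken as $0$ if $k=0$). With $v=1+k\kappa^2$, its index is

$$U=(1-1/v)(\kappa+\bar\eta)+\kappa\rho(v)/\sqrt v.$$

So $U-\kappa\le2$. Also $\rho\ge1$ and all means lie in $[0,1]$, so the normalizations hold.

If $\bar\eta=-1$, then $U\to\kappa-1<0$ as $k\to\infty$. Fix a $k$, depending only on $\delta$, for which this index is negative, and put $p=2^{-k}$. With probability $1-(1-p)^n$, there is a $j$ whose sequence for phase $j$ begins with $k$ minus signs. That arm is invoked at most $k$ times in its phase, because afterwards an isolated arm is always preferred. The regret is then at least $\kappa(\ell-k)$.

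On the other hand, $T=n\ell$ and $D_T\le(1+\ell)^n$. For fixed $n$ and $\delta$, the right side of (1) is therefore $O(\sqrt\ell\log\ell)$. Taking $\ell$ large proves the claim. $\square$

### 7.2 One large ellipsoid does not suffice

One might try to obtain Theorem 1 by applying [1] to the block-diagonal model. This would assert that $\prod_az_{a,t}\le\sqrt{D_t}/\delta$ with probability $1-\delta$, which is false under (4).

Let $d=\lambda=1$, and invoke $K$ arms once, all with context $1$ and the same standard Gaussian noise $\eta$. The assertion becomes $K\eta^2/2\le K\log2+2\log(1/\delta)$. For every $\delta$, its failure probability tends to $\Pr(\eta^2>2\log2)>0.2$ as $K\to\infty$. The additive potential avoids this problem because (12) combines the arms only through linearity of expectation.

## 8. CONCLUSION AND FUTURE WORK

The regret bound of Fang and Tao follows from comparing two quantities with one determinant. The noise potential grows in conditional mean no faster than $\sqrt{D_t}$, and the sum of squared regrets is bounded by a multiple of $\beta\log D_t$. With the joint radius, this proves (1) with probability $1-\delta$ for changing arm sets and arbitrarily correlated payoffs. With the individual radius the failure probability must depend on $K$, and $K\delta$ suffices.

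Line (12) applies to any potentials that are at least one and have predictable growth factors of at least one. It would be interesting to use it for networks with heavier-tailed noise or nonlinear payoffs.
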